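\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bfseries Sharp Depth Thresholds for Decomposing Random\\[2mm] Successive Rough Set Approximations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{8mm}

\noindent\textbf{Abstract.} We study operators $A_k\cdots A_1$ on the subsets of an $n$-element set, where each $A_i$ is a lower or an upper approximation. The underlying equivalence relations are independent and uniformly random, with all classes of a fixed size $b\ge 6$. We ask when the operator determines its layers, among all decompositions with class size $b$ and at most $k$ layers. One ambiguity is unavoidable: two elements which share a class in two layers may be swapped in the layers between. Suppose that the longest run of approximations of one kind has length $o(\log n)$. We prove that, with high probability, these swaps account for all solutions when $k\le(1-\eps)\,b\ln n/\ln(b!)$, whereas there are at least $2^n$ solutions when $k\ge b\ln n/\ln(b!)$. For $L_k\cdots L_1$ and $U_k\cdots U_1$ the threshold is the smaller number $\ln n/\ln b$. For every sequence of lower and upper approximations, uniqueness up to swaps holds with high probability when $k\le(1-\eps)\ln n/\ln b$.

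\vspace{4mm}
\noindent\textbf{Keywords:} Successive Approximations $\cdot$ Unique Decomposition $\cdot$ Random Partitions $\cdot$ Sharp Thresholds

\section{Deep Successive Approximations}

Suppose that a set passes through several rough approximations in turn and that we see only the final result. Can the individual layers be recovered? Gopaulsingh \cite{Gop} raised this question and treated the case of two layers. That paper gives algorithms which decompose a fully defined $L_2L_1$, $U_2U_1$, $U_2L_1$ or $L_2U_1$ operator, and it characterises the pairs of equivalence relations which their operator determines. Here we ask how many layers a typical system can have before recovery becomes impossible.

Fix $b\ge6$ and $0<\eps<1$, and put
\[
\beta=(b!)^{1/b},\qquad\text{so that}\qquad \sqrt b\le\beta<b .
\]
We take a word of length $k$ in the letters $L$ and $U$, and $k$ independent random partitions of an $n$-element set into classes of size $b$. Given the resulting operator, we look for all its decompositions with class size $b$, with any word, and with at most $k$ layers. If two elements share a class in two layers, they can be swapped in the layers between without changing the operator. The expected number of such swaps is $O(k^2)$. We will find that each of the following holds with probability tending to $1$.

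\begin{enumerate}
\item For every word with $k\le(1-\eps)\log_b n$, the swaps give all the solutions.
\item If the word has no run of equal letters longer than $o(\log n)$, the swaps give all the solutions for $k\le(1-\eps)\log_\beta n$. This covers the non-constant periodic words and almost all words.
\item There are at least $2^n$ solutions if $k\ge\log_\beta n$, and also if the word is constant and $k\ge(1+\eps)\log_b n$.
\end{enumerate}

\noindent So both thresholds are sharp, and mixing lower with upper approximations raises the number of layers that can be recovered. For $b=6$ it does so by a factor of about $1.63$. Unlike in \cite{Gop}, the class size is treated as known. Our results concern what the operator determines, and we make no claim about efficient algorithms.

Iterated approximations of one kind appear as sequential rough sets in \cite[Section 2.8]{FS}. They correspond to products of equivalence relations, which form the gossip monoid \cite{BDF}. Fenner, Johnson and Kambites showed that membership in this monoid is NP-complete \cite{FJK}. The recovery of random layers has been studied in other models: for threshold networks by Arora, Bhaskara, Ge and Ma \cite{ABGM}, and for products of sparse matrices by Neyshabur and Panigrahy \cite{NP}. Chapuy and Perarnau consider the recovery of a word from a composition of random functions \cite{CP}. The wiring closest to ours is that of Kordonowy and Watkins \cite{KW}, who learn quantum circuits built on random partitions with a fixed block size. They locate, within a window of constant width, the depth at which light cones cease to be distinct. Our upper bound for constant words comes from this familiar saturation of light cones. The second statement above reaches past it, to depths at which every input is already wired to every output.

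The proof has two parts. A sequence of approximations defines a monotone circuit, together with a route through the circuit for each element. In Section 3 we show that the circuit determines the routes, up to swaps, below depth $\log_\beta n$. In Sections 4 and 5 we show that the operator determines the circuit. For this we adapt path sensitisation from circuit testing \cite{Roth}. In both parts a very small exceptional family of rival decompositions is set aside, and it is excluded at the end by counting. Section 6 shows that the thresholds cannot be improved.

\section{Basic Concepts}

Let $V$ be a set with $n=bm$ elements. For an equivalence relation $E$ on $V$, the lower and upper approximations \cite{Paw} are
\[
L_E(X)=\{x: [x]_E\subseteq X\},\qquad U_E(X)=\{x:[x]_E\cap X\neq\emptyset\}.
\]
They are dual, in that $U_E(X)=-L_E(-X)$. So we may always exchange the two letters throughout.

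\subsection{Stacks and Their Networks}

\begin{definition}
A \textbf{stack} $\E$ of depth $k$ consists of a word of length $k$ in $L,U$ and equivalence relations $E_1,\dots,E_k$ on $V$, all of whose classes have size $b$. Let $A_i$ be the approximation based on $E_i$ which the $i$-th letter names. The \textbf{operator} of the stack is $F=A_k\cdots A_1$. Any stack with operator $F$ is a \textbf{solution} of $F$.
\end{definition}

\begin{definition}
Distinct elements $x,y$ \textbf{meet} in layer $i$ if they are related by $E_i$. If they meet in layers $i$ and $i'\ge i+2$, the corresponding \textbf{swap} exchanges $x$ and $y$ in $E_{i+1},\dots,E_{i'-1}$. We write $D$ for the number of swaps of a stack.
\end{definition}

The \emph{network} of a stack is a multigraph with levels $1,\dots,k$, numbered upwards. The nodes at level $i$ are the classes of $E_i$. For each $x\in V$ and $i<k$ there is an edge between $[x]_{E_i}$ and $[x]_{E_{i+1}}$. Two consecutive levels thus form the incidence graph of \cite{Gop}, with multiplicities. Two parallel edges count as a cycle.

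On input $X$, a node at level $i$ has \emph{value} $1$ if it is contained in $A_i\cdots A_1(X)$, and value $0$ otherwise. The values at one level form its \emph{state}. Every state of level $1$ occurs. A node at level $i\ge2$ takes the disjunction of its lower neighbours if the $i$-th letter is $U$, and their conjunction if it is $L$. The \emph{dominant value} $c_i$ is $1$ for the letter $U$ and $0$ for the letter $L$. A single lower neighbour with value $c_i$ forces the value $c_i$.

\subsection{Properties Satisfied by Random Stacks}

Let $p=n^{\Theta(n)}$ be the number of partitions of $V$ into classes of size $b$. In a \emph{random stack} the word is prescribed, possibly depending on $n$, and the $p^k$ choices of relations are equally likely. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$. We always assume that $n$ is large.

We generate $E_i$ from a uniformly random bijection $\phi_i:V\to[m]\times[b]$, taking as classes the preimages of the \emph{rows} $\{a\}\times[b]$. The maps $\phi_{i+1}\phi_i^{-1}$ are independent and uniform. Hence the edges between different pairs of consecutive levels are given by independent uniform matchings of half-edges.

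We use a parameter $\ell$ with $\sqrt{\ln n}\le\ell=o(\log n)$. The \emph{ball} of a node is the subgraph induced on the nodes within distance $100\ell$ of it. It has $n^{o(1)}$ nodes.

\begin{definition}
A stack is \textbf{sparse} if every ball contains at most one cycle. It is \textbf{tame} if at most $\sqrt n$ nodes have a ball which is not a tree, and at most $\sqrt n$ elements belong to a pair which meets in two or more layers.
\end{definition}

In a ball of a sparse stack, two nodes are joined by at most two simple paths. Also, the $b$ edges from a node to an adjacent level reach at least $b-1$ different nodes, and two nodes of one level have at most two common neighbours.

\begin{lemma}\label{random}
Let $k=O(\log n)$. A random stack is tame with probability at least $1-e^{-n^{1/4}}$. Moreover, w.h.p.,

\smallskip
\noindent (i) it is sparse;

\noindent (ii) any $s\le n^{2/3}$ nodes of one level $i\ge2$ have at least $(b-1.1)s$ lower neighbours in all;

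\noindent (iii) no pair meets three times, no class intersects two different pairs which each meet twice, and $D\le\ln^3n$.
\end{lemma}

\begin{proof}
Any $t\le n/2$ prescribed edges occur in the network with probability at most $(2b^2/n)^t$. A prescribed forest with $t$ edges on at most $n/2$ elements is contained in $E_i$ with probability at most $(2b/n)^t$.

A ball with two cycles contains a connected subgraph with $t=O(\ell)$ edges and $t-1$ nodes. The expected number of these is at most $ke^{O(\ell)}/n=o(1)$, which gives (i).

Put $q=\lceil n^{1/4}\rceil$. If the stack is not tame, a greedy choice gives $q$ disjoint cycles of length $O(\ell)$, or $q$ disjoint pairs which meet twice. The probability of this is at most $n^{o(q)}/q!\le e^{-q}$.

For (ii), expose the $bs$ downward edges one at a time. Failure requires more than $1.1s$ of them to hit a node already reached. For a given level and a given $s$ the probability is at most
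\[
\binom ms2^{bs}(2b^2s/n)^{1.1s}\le\big(O(1)(s/n)^{0.1}\big)^s,
\]
and the sum over levels and $s$ is $o(1)$.

The expected number of configurations forbidden in (iii) is $O(k^5/n)$. Finally,
$\mathbb E D=\binom{k-1}2\binom n2\big(\frac{b-1}{n-1}\big)^2=O(k^2)$, and Markov's inequality applies.
\end{proof}

\noindent\textbf{Remark 2.1.} Under (iii) the swaps involve disjoint pairs, and the $2^D$ sets of swaps give $2^D$ different stacks. Indeed, consider the swap of $x,y$ between layers $i$ and $i'$. The other members of $[x]_{E_{i+1}}$ take part in no swap. They remain in the class of $x$ exactly when this swap is omitted.

\section{Properties of Reroutings}

We begin with a small example, using classes of size two for brevity.

\medskip
\noindent\textbf{Example 3.1.} Let $V=\{1,\dots,6\}$, let $E_1=E_3=\{\{1,2\},\{3,4\},\{5,6\}\}$, and let $E_2=\{\{2,3\},\{4,5\},\{6,1\}\}$. Swapping $1$ and $2$ turns $E_2$ into $\{\{1,3\},\{4,5\},\{6,2\}\}$. The network is unchanged, and so is the operator for each of the eight words. Only the routes of $1$ and $2$ through the network have changed.

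\medskip
In general, a \emph{rerouting} of $\E$ is a sequence $\pi=(\pi_1,\dots,\pi_k)$ of permutations of $V$ such that $\pi_i$ preserves each class of $E_i$. Put $\tau_0=\mathrm{id}$ and $\tau_i=\pi_i\cdots\pi_1$. The stack $\E^\pi$ has the word of $\E$ and the relations
\[
E_i^\pi=\tau_i^{-1}E_i=\tau_{i-1}^{-1}E_i .
\]
We call $\pi$ \emph{closed} if $\tau_k=\mathrm{id}$. Its \emph{support} is the set of elements moved by some $\pi_i$. A swap is given by a closed rerouting which applies one transposition twice.

\begin{proposition}\label{gauge}
The operator of $\E^\pi$ is $\tau_k^{-1}F$. In particular, closed reroutings give solutions of $F$.
\end{proposition}

\begin{proof}
Since $A_i\pi_i=A_i$, the $i$-th approximation of $\E^\pi$ is $\tau_i^{-1}A_i\tau_i=\tau_i^{-1}A_i\tau_{i-1}$. The product telescopes.
\end{proof}

We now show that below depth $\log_\beta n$ there is little room for other closed reroutings. For small supports we use a theorem of Ree \cite{Ree}: if permutations $\pi_1,\dots,\pi_k$ of an $s$-element set generate a transitive group and have product the identity, then $\sum_i(s-\mathrm{cyc}(\pi_i))\ge2s-2$. Here $\mathrm{cyc}$ counts all cycles, including fixed points.

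\begin{lemma}\label{small}
Let $k=O(\log n)$. W.h.p., every closed rerouting whose support has fewer than $n/\ln^3n$ elements has the effect of a set of swaps.
\end{lemma}

\begin{proof}
Suppose that the group generated by the $\pi_i$ has an orbit of size $s\ge3$. By Ree's theorem there are forests on this orbit, the $i$-th contained in $E_i$, with $2s-2$ edges altogether. The expected number of such configurations is at most
\[
\binom ns\binom{k\binom s2}{2s-2}\Big(\frac{2b}n\Big)^{2s-2}\le O(k^2)\Big(\frac{O(k^2)\,s}{n}\Big)^{s-2}.
\]
The sum over $3\le s<n/\ln^3n$ is $o(1)$. So w.h.p.\ every non-trivial orbit is a pair. The pair is transposed an even number of times, and hence exactly twice by Lemma \ref{random}(iii). This has no effect if the two layers are consecutive, and otherwise it is a swap.
\end{proof}

\begin{lemma}\label{large}
Let $\beta^k\le n^{1-\eps}$. W.h.p., there is no closed rerouting $\pi$ with support of size at least $n/\ln^3n$ such that both $\E$ and $\E^\pi$ are tame.
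\end{lemma}

\begin{proof}
We bound the expected number of such $\pi$. Think of the elements of $V$ as \emph{positions}, and place a \emph{token} $v$ on each position $v$. After layer $i$ the token $v$ is at $\tau_i(v)$. The support $S$ is also the set of tokens which move. Let $s=|S|$ and $\eta=\eps/4$, and fix $d$ with $(1-\eta)^d\le\eta$. A position is \emph{heavy} if at least $d$ of the $\pi_i$ move it. A token is \emph{heavy} if it moves at least $d$ times.

The permutations $\pi_i'=\tau_i^{-1}\tau_{i-1}$ form a closed rerouting of $\E^\pi$ which gives back $\E$. The map $(\E,\pi)\mapsto(\E^\pi,\pi')$ is an involution on the pairs being counted, and it exchanges heavy tokens with heavy positions. Since $\E$ is uniform, at the cost of a factor $2$ we may assume that there are $a$ heavy positions and at least $a$ heavy tokens.

Let $S_i$ consist of the heavy positions and the positions moved by $\pi_i$. Then $\sum_i|S_i|\le ak+ds$. Call layer $i$ \emph{large} if $|S_i|\ge n/\ln^5n$. Only $o(s)$ tokens move in a layer which is not large. Say that $v$ \emph{displaces} $u\ne v$ in layer $i$ if $\tau_i(v)=\tau_{i-1}(u)$. Then $u$ and $v$ meet in layer $i$ of $\E^\pi$. By tameness, all but $o(s)$ tokens displace a different token at each of their moves.

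\medskip
\noindent\textbf{Choosing tokens to follow.} Form $T_0\subseteq S$ by keeping each token independently with probability $1-\eta$. A position of $S_i$ is \emph{untouched} in layer $i$ if it holds no token of $T_0$ immediately before or immediately after that layer. The number of these has mean at least $\eta^2|S_i|$ and variance at most $3|S_i|$. By Chebyshev's inequality, with probability $1-o(1)$ every large layer has at least
\[
\rho=\eta^2n/(2\ln^5n)
\]
untouched positions. Let $T$ consist of the tokens of $T_0$ which, in some large layer, displace a token outside $T_0$. Apart from $o(s)$ exceptions, a token of $S$ lies in $T$ with probability at least $\eta(1-\eta)$, and a heavy token does so with probability at least $(1-\eta)^2$. So we can fix $T_0$ such that every large layer has at least $\rho$ untouched positions and
\[
|T|\ge t-o(s),\qquad\text{where } t=\max\{(1-2\eta)a,\ \eta s/2\}.
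\]

\noindent\textbf{Counting.} For given $s$ and $a$, the number of possibilities for $S$, the heavy positions, the sets $S_i$ and $T$ is at most $\binom ns4^s(k+1)^{ds}=n^{o(s)}$. Fix one possibility, and condition on the sets $\phi_i(S_i)$. On $S_i$ we have $\pi_i=\phi_i^{-1}h_i\phi_i$, where $h_i$ is a permutation of $\phi_i(S_i)$ which preserves rows. Since $r!\le\beta^r$ for $r\le b$, there are at most $\beta^{ak+ds}$ choices of $(h_i)$. Fix these too. The restrictions of the $\phi_i$ to the $S_i$ are still independent uniform bijections.

Follow the tokens of $T$ through the layers, one token at a time, revealing only those values of $\phi_i$ and $\phi_i^{-1}$ which are needed. Call a token \emph{lucky} if it returns to its start and, in some layer $i$, it needs a new value of $\phi_i^{-1}$ at a time when at least $\rho$ positions of $S_i$ are unrevealed.

Given the history of the earlier tokens, the next one is lucky with probability at most $k/\rho$. To see this, fix $i$ and condition also on all the other layers. This determines the position at which the token enters layer $i$ and the position at which it must leave. A new value of $\phi_i^{-1}$ is uniform on the unrevealed positions.

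In a rerouting of the kind being counted, every token of $T$ is lucky. In some large layer it takes the position of a token outside $T_0$. No other token of $T$ reveals that position in that layer, and none reveals an untouched position.

The expected number for given $s$ and $a$ is therefore at most
\[
n^{o(s)}\beta^{ak+ds}(k/\rho)^{t-o(s)}\le n^{(1-\eps)a-t+o(s)}\le n^{-\eps t/2+o(s)}.
\]
Since $t\ge\eta s/2$, the sum over $s$ and $a$ is $o(1)$.
\end{proof}

\section{Testing a Single Class}

In this section and the next we assume that $k\le(1-\eps)\log_\beta n$ and that the word satisfies one of two conditions.

\medskip
\noindent (A) Each letter occurs at most $(1-\eps)\log_bn$ times.

\noindent (B) The longest run of equal letters has length $o(\log n)$.

\medskip
\noindent Under (B) we choose $\ell$ so that the longest run has length $o(\ell)$. By duality we then also assume that $L$ occurs at most $k/2$ times. Note that $b^{k/2}\le\beta^k\le n^{1-\eps}$.

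Our aim is to change one node of a level, hold a few other nodes at a chosen value, and see the change in the output.

\begin{definition}
Let $z$ be a node at level $j$, and let $W$ be a set of at most $b$ other nodes at that level. If $j<k$, let $e$ be an upper neighbour of $z$ which is adjacent to no node of $W$; if $j=k$, omit $e$. The triple $(z,W,e)$ is \textbf{admissible} in either of the following cases.

\smallskip
\noindent (I) All but at most two nodes of $W$ share an upper neighbour with $z$.

\smallskip
\noindent (II) We have $j<k$, and the ball of $z$ is a tree whose branch through $e$ contains at most one node of $W$. In addition there is a second network, identical to the first on levels $1,\dots,j$, in which the ball of $z$ is a tree and every node of $W$ shares an upper neighbour with $z$.
\end{definition}

\begin{proposition}\label{test}
W.h.p., for every admissible triple $(z,W,e)$ and every $c\in\{0,1\}$ there are inputs $X,X'$ with $F(X)\neq F(X')$ such that

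\smallskip
\noindent (i) their states at the level of $z$ differ at $z$ and nowhere else;

\noindent (ii) both give the value $c$ to every node of $W$;

\noindent (iii) they give different values to $e$, if $e$ is present.
\end{proposition}

\noindent We call such a pair of inputs a \emph{test}. It will be built from the top level downwards.

\subsection{Descending One Level at a Time}

A \emph{demand} at a level consists of a node $u$, its \emph{pivot}, and an assignment of values to some of the other nodes. Two states \emph{meet} the demand if both extend the assignment and they differ at $u$. They meet it \emph{exactly} if they differ nowhere else.

Take a demand at level $i\ge2$, and let $N$ be the set of nodes assigned $1-c_i$. A downward edge of a node $v$ at level $i$ is \emph{free} if its lower end is adjacent to no node of $(N\cup\{u\})\setminus\{v\}$. A \emph{plain step} produces a demand at level $i-1$ as follows.

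\begin{enumerate}
\item The pivot $u$ chooses a free edge. Its lower end $u'$ is the new pivot.
\item Every lower neighbour of $N\cup\{u\}$ other than $u'$ is assigned $1-c_i$.
\item Every node assigned $c_i$ chooses a free edge, whose lower end is assigned $c_i$.
\end{enumerate}

\noindent In an \emph{exact step}, the third instruction is also applied to every upper neighbour of $u'$ other than $u$. None of these is in $N$, because $uu'$ is free.

Freeness ensures that the new assignment is consistent and avoids $u'$. States which meet the new demand produce states which meet the old one. After an exact step, the same is true of meeting exactly.

A \emph{descent} starts from a pivot with the empty assignment and performs at most $2\ell$ steps. We allow one addition: when the pivot is $z$, for an admissible triple $(z,W,e)$ whose set $W$ is still unassigned, a value may be given to $W$. Every pivot or assigned node has a \emph{lineage}. This is the path along which the instructions led to it from the initial pivot or from a node of $W$; if there are several, we choose one. A lineage descends, except that in an exact step it may once go up from $u'$ to a neighbour other than $u$ and down to a node other than $u'$. It is therefore a simple path of length at most $2\ell+2$.

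\begin{lemma}\label{descent}
In a descent in a sparse stack, every node which has to choose has at least two free edges. Suppose that in $h$ steps with dominant value $c$ all choices are made uniformly at random. Then a given node of the final level becomes the pivot or is assigned $c$ with probability at most $2(b+1)2^{-h}$.
\end{lemma}

\begin{proof}
Consider a choosing node $v$ at level $i$. Suppose that $r$ of its edges fail to be free because of nodes which lie in a union of $q$ connected subgraphs, all within levels $\ge i$. If these edges have $r'$ different lower ends, add them to the subgraphs, together with one edge from each lower end to a node responsible. We have added $r+r'$ edges and at most $r'+1$ nodes. So the component of $v$ has at least $r-q$ independent cycles. In our applications this component lies in the ball of $v$, and hence $r\le q+1$.

The lineages from the initial pivot form one connected subgraph. Without $W$ this gives $r\le2$. In case (I), all but two nodes of $W$ can be attached to this subgraph through $z$. So $q\le3$ and $r\le4$. In case (II), the lineages from $W$ can be joined through $z$ into one connected subgraph of the second network. There the component lies in a tree, so these lineages spoil at most one edge. In all, $r\le 3$ in that case. As $b\ge6$, two edges are always free.

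Now fix a node of the final level. There are at most $2(b+1)$ paths which could be its lineage. Suppose that one of them is its lineage and that the node is the pivot or is assigned $c$. Then in each of the $h$ steps, the last edge of the path between the two levels was chosen by its upper end. Each of these events has conditional probability at most $1/2$.
\end{proof}

Let $(z,W,e)$ be admissible at level $j$, and let $j\le j^*\le\min\{k,j+\ell/4\}$. Call a node $u$ at level $j^*$ an \emph{exit} if exactly one ascending sequence of nodes leads from $\{z\}\cup W$ to $u$, and this sequence starts at $z$ and, if $j^*>j$, passes through $e$.

\begin{lemma}\label{exit}
In a sparse stack there is an exit, and there are at least $(b-1)^{j^*-j-2}$ exits if $j^*\ge j+2$. From any exit, plain steps can bring the pivot to $z$ along its sequence, leaving $W$ unassigned.
\end{lemma}

\begin{proof}
If $j^*\le j+1$, take $z$ or $e$. Otherwise work in the ball of $z$. At most two upward edges of $e$ lie on a cycle or separate $e$ from one. Each of the others is a bridge with a tree on its far side. These trees contain neither $z$ nor any node which shares an upper neighbour with $z$. By admissibility, at most two of them meet $W$. Choose one which does not. Every node at level $j^*$ reached by ascending from $e$ into this tree is an exit, because a path to it from $\{z\}\cup W$ has to cross the bridge. This gives the count.

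In plain steps from an exit $u$, every assigned node has an ascending path to $u$. So no node of $W$ is assigned. Also, the next edge towards $z$ is always free, since otherwise there would be a second sequence from $z$ to $u$.
\end{proof}

\subsection{Descending in Batches}

A single descent uses only the local structure of the network. To cross all the levels we cut them into batches, and we look one batch ahead when making choices. The following estimate controls collisions.

\begin{lemma}\label{collision}
Let $G_1,G_2$ be graphs with the same number $\Theta(n)$ of vertices, such that the product of their maximum degrees is at most $n^{1-\eps+o(1)}$. Let $Y$ be a set of $n^{o(1)}$ vertices of $G_1$. Identify the two vertex sets by a uniformly random bijection. For fixed $K\ge1$, the probability that at least $K$ vertices of $Y$ lie on common edges is at most $n^{-\eps\lceil K/2\rceil+o(1)}$.
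\end{lemma}

\begin{proof}
In that event we can choose $q=\lceil K/2\rceil$ common edges in turn, each with an end in $Y$ not covered by the earlier ones. They form a forest. Let $\Delta_1,\Delta_2$ be the maximum degrees. There are at most $(|Y|\Delta_1)^q$ such forests in $G_1$, and each is mapped into $G_2$ with probability $O(\Delta_2/n)^q$.
\end{proof}

\noindent\textbf{Batches.} Fix a constant $K$ with $\eps K/2>b+4$, and fix a level $j$. Put $j^*=k$ if $k\le j+\ell/4$. Otherwise choose $j^*$ between $j+\ell/8$ and $j+\ell/4$. Starting from $j^*$, mark \emph{boundary} levels upwards to $k$ and downwards to $1$. The gaps are between $\ell$ and $2\ell$, except that the last gap in each direction may be shorter. Under (B), we choose all boundaries other than $1$ and $k$ to carry the letter $L$.

A \emph{batch} is the part of the network between consecutive boundaries. For the rest of this section, distances are measured within a batch. Two distinct nodes on a boundary are \emph{close} if their distance in the batch below is at most $12\ell$. No two nodes of level $1$ are close.

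Each batch of length at least $\ell$ has a \emph{preferred value}. Under (A) this is a value which is dominant in at least half of its lowest $\lfloor\ell/2\rfloor$ steps. Under (B) it is $1$. In both cases it is dominant in at least $h$ of those steps, where $h=h(n)\to\infty$.

\medskip
\noindent\textbf{Certificates.} Properly colour the edges between each two consecutive levels with $b$ colours, in a way that depends only on those edges. This is possible because they form a $b$-regular bipartite multigraph. A \emph{rule} for a value $c$ in a batch prescribes a colour for each step in which $c$ is dominant. The \emph{certificate} of a top node $v$ is the set of bottom nodes reached from $v$ by descending paths which obey the rule. If all of these have value $c$, then so does $v$.

Suppose that $c$ is not dominant in exactly $t$ steps of the batch. For a given rule, each certificate has at most $b^t$ nodes, and each bottom node lies in at most $b^t$ certificates. Different rules share no path. So in a sparse stack, a bottom node lies in the certificate of $v$ for at most two rules. We fix $2K$ rules for the preferred value and one rule for the other value. In the lowest batch we use one rule for each value.

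\medskip
\noindent\textbf{Crossing a batch.} Under (A), the \emph{recorded} nodes of a demand on a boundary are the pivot and all assigned nodes. Under (B), they are the pivot and the nodes assigned $1$; in that case, on every boundary below $k$, we assign $0$ to all the remaining nodes. The recorded nodes other than the pivot are the \emph{roots}.

Under (A), a demand is \emph{loose} if any two close recorded nodes are roots with the same value. Under (B), it is \emph{loose} if no two recorded nodes are close.

To carry a demand across a batch, we perform a descent from its pivot alone, replace each root by a certificate for its value, and take the union of the results.

\begin{lemma}\label{cross}
Let the stack be sparse and the demand at the top of a batch be loose. If $W$ is added during the descent, suppose that no root is within distance $12\ell$ of $W$. Then the new demand is consistent, and states which meet it produce states which meet the old demand. If all steps of the descent are exact, the same holds for meeting exactly.
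\end{lemma}

\begin{proof}
Certificates lie within distance $3\ell$ of their roots, and the nodes of the descent lie within distance $3\ell$ of the pivot or of $W$. So certificates for different values are disjoint from each other and from the descent. This gives consistency, and it gives the required behaviour at all recorded nodes. Exactness is supplied by the descent.

It remains to check the unrecorded nodes under (B), when the top level is below $k$. This level carries the letter $L$. Suppose that an unrecorded top node $v$ has value $1$. Then each of its $b$ downward edges begins a descending path of nodes with value $1$, and every such path ends at a recorded bottom node. Continue the path back along a certificate path or a lineage, to a root, the pivot, or a node of $W$. All these destinations lie within distance $5\ell$ of $v$. By our hypotheses, either they are all the same root, or they consist of the pivot and nodes of $W$.

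None of the continued paths returns to $v$, since a lineage which goes back up to the top level carries the value $0$. By sparsity, at most two edges of $v$ lead to the root or the pivot. So there is an edge of $v$ through which all the paths lead to $W$. We are then in the batch below $j^*$, and $j^*-j\ge\ell/8$. At least two levels strictly between $j$ and $j^*$ carry $L$, and at each of them a path may use any downward edge. So these paths have at least $b^2$ different initial parts down to level $j$. After that they stay in levels $\le j$. Erasing loops gives $b^2$ different simple paths from $v$ to $W$ in the ball of $v$. But there are at most $2|W|\le2b$ such paths.
\end{proof}

We need to keep the demands loose. For a root $v$, let $Q_v$ be the set of bottom nodes within distance $3\ell$ of $v$. Let $Q_*$ be the set of bottom nodes within distance $3\ell$ of the pivot, or of $W$ if it is added in this batch. Let $Q$ be the union of $Q_*$ and all the $Q_v$. A node of $Q$ is \emph{crowded} if it is close to another node of $Q$. The new demand is loose provided that
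\begin{equation}\label{uncrowded}
\text{its pivot and all its roots with the preferred value are uncrowded.}
\end{equation}

\subsection{Constructing the Tests}

\begin{proof}[Proof of Proposition \ref{test}]
We describe a family of \emph{attempts}, each of which carries a demand down from level $k$. An attempt stops if one of its instructions cannot be carried out. Ties are broken by a fixed order. Choices in a batch depend only on the edges in and above that batch and in the next batch down. In particular, each set $Q$ is determined by the edges above its own level. Altogether there will be at most $n^{b+4}$ sets $Q_v$ and $Q_*$.

For a value $c$ which is recorded, the total number $t$ of levels where $c$ is not dominant satisfies $b^t\le n^{1-\eps}$. Each descent contributes $n^{o(1)}$ new nodes. Hence always
\begin{equation}\label{size}
|Q|\le n^{1-\eps+o(1)},\qquad |Q_v|,|Q_*|\le n^{o(1)}.
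\end{equation}
The batch below $Q$ is independent of $Q$, and its distribution is invariant under relabelling its top nodes. Apply Lemma \ref{collision} to the complete graph on $Q$ and the closeness graph. By the choice of $K$, w.h.p.\ every $Q_v$ and $Q_*$ in every attempt has fewer than $K$ crowded nodes. If the stack is also sparse, each root with the preferred value has, among its $2K$ certificates, one with no crowded node. We always use such a certificate.

\medskip
\noindent\textbf{Stage 1: from level $k$ to level $j^*$.} This stage and the next are needed only when $j^*<k$. Start one attempt from each node of level $k$, with the empty assignment. Use plain steps, and let the pivot follow the edges of the first colour. Different attempts then have different pivots at each level, and we name each attempt by the node $u$ at level $j^*$ on its path. At each boundary we require that no node of $Q_*$ be crowded. This keeps the demand loose.

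Let $B$ be the set of nodes $u$ whose attempts stop before crowding at level $j^*$ is examined. For $u\notin B$, write $Q(u)$ and $Q_*(u)$ for the sets $Q$ and $Q_*$ at level $j^*$. For $u\in B$ take these sets to be empty. All these sets are determined by the edges above level $j^*$.

If a prescribed edge is not free, then the ball of the pivot contains a cycle. In a tame stack this affects at most $\sqrt n$ attempts. By Lemma \ref{collision} with $K=1$, an attempt is stopped by a crowded node of some $Q_*$ with probability at most $n^{-\eps+o(1)}$. By Markov's inequality, w.h.p.
\begin{equation}\label{fewstop}
|B|\le2n^{1-\eps/2}\quad\text{for every }j.
\end{equation}

We also need to know that no node is used by too many attempts. Consider the largest number of attempts in which one node of a boundary is a root with value $c$. Across a batch in which $c$ is not dominant in $t$ steps, this number is multiplied by at most $2Kb^t$. The descents then add $n^{o(1)}$, because the pivots are distinct. There are $o(\log n)$ batches, so the factors $2K$ contribute only $n^{o(1)}$. Consequently,
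\begin{equation}\label{column}
\text{each node lies in at most $n^{1-\eps+o(1)}$ of the sets $Q(u)$.}
\end{equation}

\noindent\textbf{Stage 2: choosing an exit.} Fix $z$ and $W$ at level $j$. Let $Z$ be the set of nodes at level $j^*$ within distance $13\ell$ of $\{z\}\cup W$, so that $|Z|\le n^{o(1)}$. Condition on the edges above level $j^*$, with $|B|$ bounded as in (\ref{fewstop}). Condition also on the batch below $j^*$, up to a uniformly random relabelling of its top nodes. We discard nodes of $Z$ in three rounds. Each round discards fewer than $K$ nodes, except with probability at most $n^{-\eps K/2+o(1)}$.

First discard the nodes in $B$. Here the exceptional probability is at most $(|Z||B|/m)^K$.

Next, join distinct nodes $u,u'$ if $u'\in Q(u)$, or $u\in Q(u')$, or $Q_*(u)\cap Q_*(u')\neq\emptyset$. By (\ref{size}) and (\ref{column}), this graph has maximum degree at most $n^{1-\eps+o(1)}$. Discard each node of $Z$ which is joined to another node of $Z$. Lemma \ref{collision} applies, with $G_1$ the complete graph on $Z$. For the remaining nodes $u$ we have $Q(u)\cap Z=\{u\}$, and the sets $Q_*(u)$ are pairwise disjoint.

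Now condition on the relabelling on $Z$. It is still uniform on the other nodes. Let $R$ and $Y$ be the unions of the sets $Q(u)\setminus\{u\}$ and $Q_*(u)\setminus\{u\}$ respectively, over the remaining $u$. Apply Lemma \ref{collision} outside $Z$, to the complete graph on $R$ and the closeness graph. It shows that fewer than $K$ nodes of $Y$ are close to a node of $R$. Each belongs to just one set $Q_*(u)$, and we discard that $u$.

By the choice of $K$, w.h.p.\ these bounds hold for all $j,z,W$ at once. For an admissible triple, Lemma \ref{exit} gives more than $3K$ exits, all in $Z$. Take an exit $u$ which has not been discarded. Every node close to $u$ lies in $Z$, so $u$ is close to no node of $Q(u)$. By the third round, no other node of $Q_*(u)$ is crowded either. Thus the attempt of $u$ reaches level $j^*$ with a loose demand. Its roots lie outside $Z$, so none is within distance $12\ell$ of $W$.

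If $j^*=k$, we simply take any exit $u$, with the empty assignment.

\medskip
\noindent\textbf{Stage 3: from level $j^*$ to level $1$.} There is one attempt for each choice of $j,z,W,c$ and $u$. In the batch below $j^*$, bring the pivot from $u$ to $z$ by Lemma \ref{exit}, assign $c$ to $W$, and continue with exact steps. In all later batches use exact steps throughout.

In each batch other than the lowest, choose the descent so that it satisfies (\ref{uncrowded}). This is possible. Fewer than $K$ nodes of $Q_*$ are crowded, and none of the lowest $\lfloor\ell/2\rfloor$ steps is prescribed. By Lemma \ref{descent}, random choices fail with probability at most $2K(b+1)2^{-h}<1$.

We arrive at a demand at level $1$. Choose inputs $X,X'$ whose states meet it exactly. By Lemma \ref{cross} and the properties of steps, their states meet all the demands above it, and do so exactly up to level $j$. In particular they differ at $e$ and at level $k$. So $X,X'$ form a test.
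\end{proof}

\section{Decomposing $A_k\cdots A_1$ Approximations}

We now compare the random stack with a rival solution, one level at a time. The rival need not be random or sparse.

\begin{theorem}\label{network}
Let $k\le(1-\eps)\log_\beta n$, and let the word satisfy (A) or (B). W.h.p., every tame solution of $F$ of depth $k$ has the form $\E^\pi$ for a closed rerouting $\pi$.
\end{theorem}

\begin{proof}
Assume that $\E$ is tame and has the properties in Lemma \ref{random} and Proposition \ref{test}. Let $\E'$ be a tame solution of depth $k$, with relations $E_i'$, approximations $A_i'$ and dominant values $c_i'$.

\medskip
\noindent\textbf{The first layer.} Suppose that $x$ and $w$ are related by $E_1'$ but not by $E_1$. Put $z=[x]_{E_1}$ and $W=\{[w]_{E_1}\}$. By sparsity these extend to an admissible triple of type (I). Take a test with $c=c_1'$. Without changing the states at level $1$, we may arrange that the two inputs differ only at $x$. To do so, give the other elements of $z$ the membership value $1-c_1$, and let both inputs be constant on each other class. Now $w$ has membership value $c_1'$ in both inputs. Hence $A_1'(X)=A_1'(X')$, which contradicts $F(X)\ne F(X')$.

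So $E_1'\subseteq E_1$, and equality follows from the class sizes. If $c_1'\neq c_1$, the same construction with $W=\emptyset$ gives a contradiction, since the other elements of $z$ then have membership value $c_1'$.

\medskip
\noindent\textbf{The next layer.} Let $j<k$. Suppose that the first $j$ letters agree, and that levels $1,\dots,j$ of the two networks have been identified, by the identity at level $1$. Their states at these levels then agree on every input. Call a node at level $j+1$ of either network a \emph{gate}, and regard it as the multiset of its lower neighbours. We use the following observation.

\medskip
\noindent $(*)$ If $(z,W,e)$ is admissible at level $j$, then some gate of $\E'$ contains $z$ and is disjoint from $W$.

\medskip
\noindent For otherwise a test with $c=c_{j+1}'$ would give equal states at level $j+1$ of $\E'$, and hence equal outputs.

The gates of $\E$ are distinct, by sparsity. Match each of them with an equal gate of $\E'$, if there is one. Let $M$ and $M'$ be the sets of unmatched gates of $\E$ and $\E'$. Each node $z$ at level $j$ has the same number $d(z)$ of edges to $M$ as to $M'$.

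\medskip
\noindent\textbf{Claim 1:} $|M|\le2\sqrt n$.

\smallskip
Suppose that $e\in M$ has a member $z$ whose ball is a tree in both networks. Each gate of $\E'$ at $z$ has $b$ distinct members and differs from $e$, so it has a member outside $e$. Choose one such member from each gate to form $W$. If the branch through $e$ in the ball of $z$ in $\E$ contains at most one node of $W$, then $(z,W,e)$ is admissible of type (II). If not, then since $|W|\le b$, the branch through another gate $f$ contains none, and $(z,W,f)$ is admissible. Both cases contradict $(*)$. So all members of gates in $M$ are among the at most $2\sqrt n$ exceptional nodes allowed by tameness. Counting edges gives the claim.

\medskip
\noindent\textbf{Claim 2:} If $z\in f\in M$ and $d(z)\le2$, then some gate of $M'$ contains $z$ and has all its members in $f$.

\smallskip
A matched gate at $z$ has at least $b-1$ distinct members and shares at most two with $f$. So if the claim fails, every gate of $\E'$ at $z$ has a member outside $f$. Choose these to form $W$. At most two of them come from unmatched gates, and the others share an upper neighbour with $z$ in $\E$. Thus $(z,W,f)$ is admissible of type (I), contradicting $(*)$.

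\medskip
\noindent\textbf{Claim 3:} $M=\emptyset$.

\smallskip
Suppose not, and give each edge from $z$ to $M$ the weight $1-1/d(z)$. By Claim 1 and Lemma \ref{random}(ii), the total weight is at most $1.1|M|$. Choose $e\in M$ whose edges have total weight at most $1.1$. Since $\frac23+\frac12>1.1$, there are two cases.

In the first case, one member of $e$ has $d\ge3$ and the other $b-1$ members have $d=1$. By Claim 2, each of the latter lies in a gate of $M'$ with all its members in $e$. Such gates have at most $(b-1)+b<2b$ edges altogether. So there is just one, and it equals $e$.

In the second case, all members of $e$ have $d\le2$. By Claim 2, some $e'\in M'$ has all its members in $e$. If $e'\ne e$, some $z$ occurs twice in $e'$ and once in $e$. Then $z$ lies in another gate $f\in M$, and $e'$ is the only gate of $M'$ at $z$. By Claim 2, all members of $e'$ also lie in $f$. So $e'$ has at most two distinct members, each occurring at most twice, which is impossible as $b>4$. Hence $e'=e$.

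In both cases $e$ could have been matched. This proves the claim.

\medskip
So the gates agree. To compare the letters, choose a node $z$ at level $j$ whose ball is a tree, and a gate $e$ at $z$. Let $W$ contain one member other than $z$ from each of the other gates at $z$. This triple is admissible of type (I), so there is a test with $c=c_{j+1}'$. Since the test changes the value of $e$ in $\E$, the other members of $e$ have value $1-c_{j+1}$. If $c_{j+1}'\ne c_{j+1}$, every gate at $z$ has a member held at the value $c_{j+1}'$. The outputs of $\E'$ then agree, a contradiction. This completes the induction.

\medskip
\noindent\textbf{The rerouting.} We now have an isomorphism $\theta$ from the network of $\E'$ to that of $\E$. It preserves values on every input and is the identity at level $1$. By the tests at level $k$, different nodes of that level have different values on some input. For each $x$, the nodes $[x]_{E_k'}$ and $[x]_{E_k}$ always have the same value. So $\theta$ is also the identity at level $k$.

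The edges between levels $i$ and $i+1$ are indexed by $V$, so $\theta$ acts on them as a permutation $\tau_i$ of $V$. Put $\tau_0=\tau_k=\mathrm{id}$. Both $\tau_{i-1}$ and $\tau_i$ send each class $C$ of $E_i'$ onto $\theta(C)$. Therefore the permutations $\pi_i=\tau_i\tau_{i-1}^{-1}$ form a closed rerouting, and $\E'=\E^\pi$.
\end{proof}

\subsection{Characterising All Solutions}

We can now combine the two parts of the argument and remove the assumption of tameness.

\begin{theorem}\label{main}
Fix $b\ge6$ and $0<\eps<1$. Let $\E$ be a random stack of depth $k\le(1-\eps)\log_\beta n$, with operator $F$. Suppose that each letter occurs at most $(1-\eps)\log_bn$ times in its word, or that the longest run of equal letters has length $o(\log n)$. Then w.h.p.\ the following holds.

Among all stacks with class size $b$, depth at most $k$ and any word, the solutions of $F$ are exactly the $2^D$ stacks obtained from $\E$ by sets of swaps. Moreover, $D\le\ln^3n$.
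\end{theorem}

\begin{proof}
The $2^D$ stacks are solutions by Proposition \ref{gauge}, and they are distinct w.h.p.\ by Remark 2.1. Call a stack with the given word \emph{good} if it is tame, satisfies Lemma \ref{random}(iii), and all tame solutions of its operator of depth $k$ arise from it by sets of swaps. By Theorem \ref{network} and Lemmas \ref{small} and \ref{large}, all but $o(p^k)$ of the $p^k$ stacks are good. Since good stacks are tame, at most $2^{\ln^3n}$ of them share any one operator.

Now count, over all words, the stacks which have depth less than $k$, or have depth $k$ and are not tame. By Lemma \ref{random} there are at most
\[
2^k\big(k/p+e^{-n^{1/4}}\big)p^k
\]
of them. Each has the same operator as at most $2^{\ln^3n}$ good stacks. The product of these two bounds is $o(p^k)$. So almost every good stack has no solution of this kind.
\end{proof}

\noindent\textbf{Remark 5.1.} Under these hypotheses, and within this family of stacks, the operator determines the depth, the word, $E_1$ and $E_k$. It also determines every intermediate relation outside one set of at most $2\ln^3n$ elements. Some bound on the depth of the rival stack is necessary, since any layer can be repeated without changing the operator.

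\section{Approximations with Many Solutions}

There are two different reasons why a deep stack cannot be recovered. The first is that the network has too many routings. The count resembles Shannon's comparison of switch settings with permutations in a telephone exchange \cite{Sha}.

\begin{theorem}\label{many}
If $k\ge\log_\beta n$, then for every word, w.h.p.\ the operator of a random stack has at least $2^n$ solutions with that word.
\end{theorem}

\begin{proof}
By keeping the later layers fixed, we may assume that $k=\lceil\log_\beta n\rceil$. Let $\E$ be sparse and tame. It has $(b!)^{mk}=\beta^{nk}\ge n^n$ reroutings, closed or not.

The pair $(\E^\pi,\tau_k)$ leaves at most $2^{\sqrt n}$ possibilities for $\pi$. Indeed, $\tau_1,\dots,\tau_{k-1}$ give an isomorphism between the two networks which is the identity at level $1$. Nodes of one level have different lower neighbourhoods, so the isomorphism is determined on all nodes. The only freedom left is to exchange parallel edges, and there are at most $\sqrt n$ parallel pairs.

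By Proposition \ref{gauge}, there are therefore at least $n^n2^{-\sqrt n}$ pairs $(\E',\tau)$ such that $F$ is the operator of $\E'$ followed by $\tau$. There are $n!\,p^k$ pairs in all. So the sparse tame stacks have at most
\[
n!\,p^k\,2^{\sqrt n}/n^n=e^{-n+o(n)}p^k
\]
different operators. Those operators with fewer than $2^n$ solutions account for $o(p^k)$ stacks.
\end{proof}

The second reason is that a long run of one letter forgets almost everything about its input.

\begin{theorem}\label{run}
If the word contains a run of at least $(1+\eps)\log_bn$ equal letters, then w.h.p.\ the operator of a random stack has at least $2^n$ solutions with that word.
\end{theorem}

\begin{proof}
By duality, consider $r=\lceil(1+\eps)\log_bn\rceil$ consecutive letters $U$, and number their levels $1,\dots,r$. We show that w.h.p.\ every node at level $1$ has an ascending path to every node at level $r$. These layers then send each non-empty set to $V$. All $(1-o(1))p^r$ choices of them with this property give the same operator, which proves the theorem.

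Put $t=\lfloor r/2\rfloor-1$, so that $b^t=\Theta(n^{(1+\eps)/2})$. By sparsity, a node reaches at least $b^{\lfloor\ell\rfloor}/2$ nodes in $\lfloor\ell\rfloor$ ascending steps. Suppose that it reaches $s$ nodes at some level, where $b^{\lfloor\ell\rfloor}/2\le s\le b^t$. Expose their $bs$ upward edges. Each hits a node already reached with probability at most $2b^2s/n=n^{-\Omega(1)}$. The probability that at least $q=\lceil s/\ln^2n\rceil$ of them do so is at most $\binom{bs}{q}n^{-\Omega(q)}=n^{-\omega(1)}$.

So w.h.p.\ every node at level $1$ reaches at least $b^t/3$ nodes at level $t+1$. In the same way, every node at level $r$ is reached from at least $b^t/3$ nodes at level $t+2$; a possible extra step does not reduce this number, by regularity. The edges between levels $t+1$ and $t+2$ are independent of these two sets. They miss the pair of sets with probability at most $\exp(-\Omega(n^{\eps}))$. A union bound over the $m^2$ pairs of nodes finishes the proof.
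\end{proof}

Theorems \ref{main}, \ref{many} and \ref{run} together give the two thresholds.

\begin{corollary}
Fix $b\ge6$ and $0<\eps<1$. Put
\[
k^*=\begin{cases}
\dfrac{\ln n}{\ln b}&\text{for constant words,}\\[4mm]
\dfrac{b\ln n}{\ln(b!)}&\text{for words whose longest run has length }o(\log n).
\end{cases}
\]
For a random stack of depth $k$, consider the solutions of its operator with class size $b$ and depth at most $k$. If $k\le(1-\eps)k^*$, then w.h.p.\ the solution is unique up to swaps. If $k\ge(1+\eps)k^*$, then w.h.p.\ there are at least $2^n$ solutions.
\end{corollary}

\section{Conclusion}

For random approximations with a known class size $b\ge6$, we have found how deep a system can be before its layers are lost, both for constant words and for words with short runs. A system of lower approximations alone, or of upper approximations alone, fails when its operator becomes trivial. A system which mixes the two remains decomposable for longer, until the routings of its network outnumber the permutations of $V$. No choice of word can pass this second limit.

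Some cases remain open. For a word with runs of logarithmic length which also violates (A), our results leave a gap between $\log_bn$ and $\log_\beta n$. The ratio of these two depths tends to $1$ as $b$ grows. We have not treated $b\le5$, or rival stacks with other class sizes. It would also be interesting to know whether the layers can be found in time polynomial in $n$, from queries to the operator, throughout the range of Theorem \ref{main}.

\end{document}
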